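\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\SOL}{\mathrm{SOL}}

\title{Solvability of Non-monotone Variational Inequalities under\\ Averaged Jacobian Conditions, with Consequences for Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider the solvability of a non-monotone variational inequality (VI) on a closed convex set in $\R^m$. Arefizadeh and Nedi\'c proved that a solution exists if the normal mapping is norm coercive and its generalized Jacobian satisfies a non-degeneracy condition at every point that is not a zero. We strengthen their theorem by using averages of the Jacobian determinant. Our main theorem contains theirs, and it includes two criteria that assume neither coercivity nor any pointwise non-degeneracy. In particular, the VI is solvable if its normal mapping is $L$-Lipschitz and has Jacobian determinant at least $\kappa L^m$, with $0<\kappa\le1$, outside a set of upper density at most $(\kappa/9)^m$. The exponent $m$ is optimal for every $m\ge2$. We also find the optimal order of a smaller threshold, below which norm coercivity follows as a conclusion. Finally, we obtain equilibria of games from a lower bound on one principal minor over most of each face of the joint action set.
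\end{abstract}

\section{Introduction}

In this paper, we ask how much must be known about the Jacobian of a non-monotone variational inequality VI$(K,F)$ in order to conclude that it has a solution. The solutions are the projections on $K$ of the zeros of the normal mapping $\Phi=F_K^{\rm nor}$ \cite{FP,Rob}. The classical existence theory relies on monotonicity, P-type properties, or boundary conditions that determine a topological degree \cite{FP}. For complementarity problems, pointwise bounds on principal minors were used by Cottle \cite{Cot} and by Megiddo and Kojima \cite{MK}.

Our starting point is the main theorem of Arefizadeh and Nedi\'c \cite{AN}, which continues their work in \cite{AN0}. It assumes that $\Phi$ is norm coercive and that $M^\top\Phi(x)\ne0$ whenever $\Phi(x)\ne0$ and $M$ lies in the generalized Jacobian at $x$. A single local minimizer of $\|\Phi\|$ with a positive value therefore makes the theorem inapplicable. In global inversion theory, coercivity has been replaced by integral conditions of Hadamard type or by weighted Palais--Smale conditions; see Pourciau \cite{Pou} and Gut\'u and Jaramillo \cite{GJ}. These results also require regularity at every point.

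The work closest to our approach concerns the Jacobian determinant. Nijenhuis and Richardson \cite{NR} showed that a proper smooth self-map of $\R^m$ is onto if its determinant is nonnegative and not identically zero. Lipschitz maps whose determinant has a positive lower bound almost everywhere are the maps of bounded length distortion of Martio and V\"ais\"al\"a \cite{MV}; when defined on all of $\R^m$, they are proper and onto. Recent work of Kangasniemi, Onninen and Zhu \cite{KO,KOZ} allows negative determinants, through an error term weighted by the distance of the map from a given value. From this literature we take the idea of balancing the positive and negative parts of the determinant on a component of a sublevel set.

Unlike these works, we let the determinant bound fail on an arbitrary set of small positive density, and we determine the order of the largest density that can be allowed. The exceptional set may be open, unbounded and connected, and it need not bear any relation to the values of $\Phi$. Our contributions are the following.
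\begin{enumerate}
\item In Section~\ref{ssec-main}, we prove the main result (Theorem~\ref{thm-main}). Part~(a) weakens both hypotheses of the theorem of \cite{AN} and keeps its conclusion. Part~(b) replaces both hypotheses, for a Lipschitz mapping, by one averaged condition at infinity. Part~(c) gives existence from information on a single ball.
\item In Section~\ref{ssec-coer}, we show that a stronger averaged condition forces $\|\Phi\|$ to grow linearly, so the solution set is also compact (Theorem~\ref{thm-coer}).
\item In Section~\ref{ssec-sharp}, we show that the thresholds in Theorem~\ref{thm-main}(b) and Theorem~\ref{thm-coer} are optimal up to factors depending only on the dimension (Theorem~\ref{thm-sharp}).
\item In Section~\ref{sec-games}, we obtain equilibria of games on orthants under a condition that involves one principal minor on most of each face (Theorem~\ref{thm-game}).
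\end{enumerate}
The notation and the integral estimates used throughout are collected in Section~\ref{sec-pre}, and Section~\ref{sec-concl} contains closing remarks.

\section{Preliminaries}\label{sec-pre}

In this section, we recall the problem and the theorem to be improved, and then develop our tools. Throughout, $K\subseteq\R^m$ is a nonempty closed convex set and $\Pi_K$ is the Euclidean projection on it. We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r(z)$ for an open ball, $B_r=B_r(0)$, and $|A|$ for the Lebesgue measure of $A$. The volume of the unit ball in $\R^k$ is $\omega_k$, with $\omega_0=1$.

\begin{definition}
For $F:K\to\R^m$, a solution of {\rm VI}$(K,F)$ is a point $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. The solutions form the set $\SOL(K,F)$. The normal mapping is
\[
\Phi(x)=F_K^{\rm nor}(x)=F(\Pi_K[x])+x-\Pi_K[x],\qquad x\in\R^m.
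\]
It is norm coercive if $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$.
\end{definition}

By \cite[Proposition 1.5.9]{FP},
\begin{equation}\label{eq-sol}
\SOL(K,F)=\{\Pi_K[x]\mid\Phi(x)=0\}.
\end{equation}
If $F$ is locally Lipschitz, so is $\Phi$. If $F$ is $\ell$-Lipschitz, then $\Phi$ is $\sqrt{1+\ell^2}$-Lipschitz, by the firm nonexpansiveness of $\Pi_K$ and the Cauchy--Schwarz inequality. We denote Clarke's generalized Jacobian \cite{Cla} by $\partial\Phi$.

\begin{theorem}[Theorem 6 of \cite{AN}]\label{thm-AN}
Let $F$ be locally Lipschitz and $\Phi$ be norm coercive. If
\begin{equation}\label{eq-AN}
0\notin\{M^\top\Phi(x)\mid M\in\partial\Phi(x)\}
\end{equation}
whenever $\Phi(x)\ne0$, then $\SOL(K,F)$ is nonempty and compact.
\end{theorem}

\subsection{Determinant Deficit}

For a locally Lipschitz mapping $\Psi$, we write $J_\Psi=\det\nabla\Psi$. This function is defined almost everywhere (a.e.) by Rademacher's theorem. The next definition measures how far $J_\Phi$ falls short of a reference value.

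\begin{definition}[Determinant Deficit]
For $\delta\ne0$, let
\[
e_\delta(x)=\max\Big\{0,\,1-\frac{J_\Phi(x)}{\delta}\Big\},\qquad
d_\delta(z,r)=\frac1{|B_r|}\int_{B_r(z)}e_\delta,\qquad
d_\delta^\infty=\limsup_{r\to\infty}d_\delta(0,r).
\]
The exceptional set is $E_\delta=\{x\mid e_\delta(x)>0\}$, and its upper density is $\limsup_{r\to\infty}|E_\delta\cap B_r|/|B_r|$. A pair $(L,\delta)$ is admissible on a set if $\Phi$ is $L$-Lipschitz on that set and $0<|\delta|\le L^m$. For such a pair, we put
\[
\kappa=|\delta|/L^m\in(0,1].
\]
\end{definition}

For $\delta>0$, the set $E_\delta$ is simply the set where $J_\Phi<\delta$. Negative values of $\delta$ cover the opposite orientation.

Our arguments about zeros apply to any locally Lipschitz $\Phi:\R^m\to\R^m$. Let $Q$ be an orthogonal matrix with $\det Q=\operatorname{sign}\delta$. Replacing $\Phi$ by $Q\Phi/L$ turns $(L,\delta)$ into $(1,\kappa)$ and changes neither the zeros nor the deficit. We call this step \emph{normalizing}, and after it we write $e$ for the deficit $e_\kappa$.

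\subsection{Integrals of the Jacobian Determinant}

The first two lemmas are classical; the second is a form of the integral formula for the degree. We include the short proofs because we need the statements for open sets with no boundary regularity.

\begin{lemma}\label{lem-null}
Let $U\subset\R^m$ be bounded and open. If the Lipschitz mappings $\Psi_1,\Psi_2:\overline U\to\R^m$ agree on $\bd U$, then $\int_UJ_{\Psi_1}=\int_UJ_{\Psi_2}$.
\end{lemma}
\begin{proof}
Extend $\Psi_1$ to a Lipschitz mapping on $\R^m$ and set $\Psi_2=\Psi_1$ off $U$. The extended $\Psi_2$ is Lipschitz, and the two Jacobians agree a.e. off $U$. For smooth mappings that agree outside a compact set, $\int_{\R^m}(J_{\Psi_1}-J_{\Psi_2})=0$, since the determinant is a null Lagrangian \cite[Section 8.1.4]{Eva}. Mollification and dominated convergence give the same identity for Lipschitz mappings.
\end{proof}

\begin{lemma}\label{lem-zero}
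Let $U$ be bounded and open, and let $\Psi:\overline U\to\R^m$ be Lipschitz with $\|\Psi\|=t>0$ on $\bd U$. Suppose that a continuous mapping $H:\overline U\to\R^m\setminus\{0\}$ satisfies $\|H-\Psi\|<t$ on $\bd U$. Then $\int_UJ_\Psi=0$. In particular, if $\Psi=\Phi$, then
\begin{equation}\label{eq-vol}
|U|\le\int_Ue_\delta\qquad\text{for every }\delta\ne0.
\end{equation}
\end{lemma}
\begin{proof}
By uniform approximation, we may assume that $H$ is Lipschitz. The compact set $Z=\{x\in\overline U\mid\|H(x)-\Psi(x)\|\ge\|\Psi(x)\|\}$ misses $\bd U$. Choose a Lipschitz function $\chi:\overline U\to[0,1]$ equal to $0$ on $\bd U$ and to $1$ on $Z$, and put $V=\Psi+\chi(H-\Psi)$. We have $V=H$ on $Z$ and $\|V-\Psi\|<\|\Psi\|$ off $Z$, so $V$ has no zero.

The Lipschitz mapping $tV/\|V\|$ equals $\Psi$ on $\bd U$. It takes values in a sphere, so its determinant vanishes a.e. Lemma~\ref{lem-null} gives $\int_UJ_\Psi=0$. Relation~\eqref{eq-vol} follows from $e_\delta\ge1-J_\Phi/\delta$.
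\end{proof}

If $\Psi$ has no zero, one can take $H=\Psi$. The next lemma is our main tool. It replaces the constant level $t$ by a slowly varying level $\eta(x)$.

\begin{lemma}\label{lem-weight}
Let $B=B_r(z)$, let $\Phi$ be $1$-Lipschitz on $\overline B$, and let $e=e_\kappa$ with $\kappa\in(0,1]$. Let $\eta:\overline B\to(0,\infty)$ be $(\kappa/2)$-Lipschitz and equal to a constant $\eta_0$ on $\bd B$. Put
\[
T=\{x\in B\mid\|\Phi(x)\|<\eta(x)\},\qquad \mathcal I=\int_T(1-2e)\,\eta^{-m}.
\]
Then, we have:
\begin{itemize}
\item[(a)] $\mathcal I\le\dfrac{2\omega_m}{\kappa}\Big(\dfrac r{\eta_0}\Big)^{m-1}$.
\item[(b)] If $\Phi$ has no zero in $\overline B$ and $\|\Phi\|\ge\eta_0$ on $\bd B$, then $\mathcal I\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Psi=\Phi/\eta$, so that $\eta\nabla\Psi=\nabla\Phi-\Psi\,\nabla\eta^\top$ a.e. For a square matrix $A$, we have $\det(A-uv^\top)=\det A-v^\top(\operatorname{adj}A)u$ and $\|\operatorname{adj}A\|\le\|A\|^{m-1}$. Since $\|\Psi\|<1$ on $T$ and $J_\Phi\ge\kappa(1-e)$, it follows that
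\[
\eta^mJ_\Psi\ge J_\Phi-\frac\kappa2\ge\frac\kappa2(1-2e)\qquad\text{a.e. on }T.
\]
Therefore,
\begin{equation}\label{eq-I}
\mathcal I\le\frac2\kappa\int_TJ_\Psi.
\end{equation}

(a) Let $P(x)$ be the projection of $\Psi(x)$ on the closed unit ball. Then $P=\Psi$ on the open set $T$. At each point of $B\setminus T$, the function $\|P\|^2$ attains its maximum value $1$. Hence $\nabla P^\top P=0$ and $J_P=0$ a.e. on $B\setminus T$.

The restriction of $P$ to $\bd B$ is $(1/\eta_0)$-Lipschitz. Extend it to $\overline B$ by
\[
C(z+su)=\frac sr\,P(z+ru),\qquad\|u\|=1,\quad0\le s\le r.
\]
The mapping $C$ is Lipschitz. Its radial derivative has norm at most $1/r$, and its derivative in each unit tangential direction has norm at most $1/\eta_0$. Hadamard's determinant inequality gives $|J_C|\le r^{-1}\eta_0^{1-m}$. By Lemma~\ref{lem-null},
\[
\int_TJ_\Psi=\int_BJ_P=\int_BJ_C\le\omega_m(r/\eta_0)^{m-1},
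\]
and the claim follows from~\eqref{eq-I}.

(b) The assumptions imply that $\|\Psi\|=1$ on all of $\bd T$ and that $\Psi$ has no zero. By Lemma~\ref{lem-zero}, the right-hand side of~\eqref{eq-I} vanishes.
\end{proof}

\section{Non-Monotone Variational Inequalities}

In this section, we first prove the existence theorem. We then derive norm coercivity from a bound on the deficit, and show that the two conditions at infinity have the best possible exponents.

\subsection{Sufficient Conditions for Solvability}\label{ssec-main}

Our main result has three parts, each with its own hypotheses.

\begin{theorem}\label{thm-main}
Let $K\subseteq\R^m$ be a nonempty closed convex set, let $F:K\to\R^m$ be locally Lipschitz, and let $\Phi=F_K^{\rm nor}$.
\begin{itemize}
\item[(a)] Assume that $\inf_x\|\Phi(x)\|<\liminf_{\|x\|\to\infty}\|\Phi(x)\|$, and that each $x$ with $\Phi(x)\ne0$ satisfies at least one of the following:
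\begin{itemize}
\item[(i)] condition~\eqref{eq-AN};
\item[(ii)] on some neighborhood of $x$, either $J_\Phi>0$ a.e. or $J_\Phi<0$ a.e.;
\item[(iii)] for some $r>0$ and some pair $(L,\delta)$ admissible on $\overline{B_r(x)}$, we have $\kappa Lr\le\|\Phi(x)\|$ and $d_\delta(x,r)<(\kappa/9)^m$.
\end{itemize}
Then $\SOL(K,F)$ is nonempty and compact.

\item[(b)] Assume that $(L,\delta)$ is admissible on $\R^m$ and
\begin{equation}\label{eq-main}
d_\delta^\infty<\frac14\Big(\frac\kappa9\Big)^{m-1}.
\end{equation}
Then $\SOL(K,F)\ne\emptyset$. Moreover, $\SOL(K,F+G)\ne\emptyset$ for every continuous $G:K\to\R^m$ such that $\|G(x)\|\le c+\kappa L\|x\|/5$ on $K$ for some constant $c$.

\item[(c)] Assume that $(L,\delta)$ is admissible on a ball $\overline{B_r(z)}$ and that, with $a=\frac13(\kappa/12)^m$,
\[
\|\Phi(z)\|\le aLr,\qquad d_\delta(z,r)<a^m.
\]
Then {\rm VI}$(K,F)$ has a solution within distance $r$ of $\Pi_K[z]$.
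\end{itemize}
\end{theorem}

\begin{proof}
(a) By the first assumption, $\|\Phi\|$ attains its minimum $b$ on a nonempty compact set $X^*$. By~\eqref{eq-sol}, it is enough to show that $b=0$. Suppose that $b>0$, and let $x\in X^*$.

Fermat's rule and the chain rule \cite[Proposition 2.3.2 and Theorem 2.6.6]{Cla}, applied to $\|\Phi\|^2$, give $M\in\partial\Phi(x)$ with $M^\top\Phi(x)=0$. Thus (i) fails at $x$. This is the argument of \cite{AN}.

Suppose that (iii) holds at $x$. Normalize, and keep the notation $b$ for the minimum, so that $\kappa r\le b$. On $\overline{B_r(x)}$, define
\[
\eta(y)=b+\frac\kappa2\,(r-\|y-x\|)\in\Big[b,\frac{3b}2\Big].
\]
Lemma~\ref{lem-weight}(b) applies with $\eta_0=b$. Since $\|\Phi(y)\|\le b+\|y-x\|$ and $\kappa\le1$, the set $T$ contains $B_{\kappa r/3}(x)$. Hence
\[
\Big(\frac{3b}2\Big)^{-m}\omega_m\Big(\frac{\kappa r}3\Big)^m\le\int_T\eta^{-m}\le2\int_Te\,\eta^{-m}\le2b^{-m}\omega_mr^m\,d_\delta(x,r).
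\]
This gives $d_\delta(x,r)\ge\frac12(2\kappa/9)^m\ge(\kappa/9)^m$, contrary to (iii).

Consequently, (ii) holds at every point of $X^*$. Let $W_+$ and $W_-$ be the sets of points near which $J_\Phi$ is a.e. positive and a.e. negative, respectively. They are open and disjoint, and they cover $X^*$. For $t>b$ close to $b$, the set $\{\|\Phi\|\le t\}$ is compact and contained in $W_+\cup W_-$. A component $U$ of $\{\|\Phi\|<t\}$ then lies in one of the two sets, so $\int_UJ_\Phi\ne0$. This contradicts Lemma~\ref{lem-zero}, since $\Phi$ has no zero. Thus $b=0$.

\medskip\noindent
(b) The normal mapping of $F+G$ is $H=\Phi+G\circ\Pi_K$. Suppose that $H$ has no zero. Normalize $\Phi$, and apply the same transformation to $H$. Since $\|\Pi_K[x]\|\le\|\Pi_K[0]\|+\|x\|$, there is a constant $c'$ with
\begin{equation}\label{eq-pert}
\|H(x)-\Phi(x)\|\le c'+\kappa\|x\|/5\qquad\text{for all }x.
\end{equation}
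By~\eqref{eq-main}, there is $\gamma<\frac14(\kappa/9)^{m-1}$ such that
\begin{equation}\label{eq-gamma}
\int_{B_r}e\le\gamma\,\omega_mr^m\qquad\text{for all large }r.
\end{equation}
We first show that $\|\Phi\|$ is small somewhere on every large sphere, and then show that this is incompatible with Lemma~\ref{lem-weight}(a).

\emph{Step 1: for every large $\rho$, there is a point $x_\rho$ with $\|x_\rho\|=\rho$ and $\|\Phi(x_\rho)\|<\kappa\rho/4$.}
For $t>\|\Phi(0)\|$, let $U_t$ be the component of $\{\|\Phi\|<t\}$ that contains the origin. Put
\[
D(t)=\sup_{x\in U_t}\|x\|\in(0,\infty],\qquad\Lambda=\liminf_{t\to\infty}\frac{D(t)}t.
\]
Since $D(t)\ge t-\|\Phi(0)\|$, we have $\Lambda\ge1$. We claim that $\Lambda>4/\kappa$.

Suppose otherwise, and choose $t_k\to\infty$ with $D(2t_k)/(2t_k)\to\Lambda\le4/\kappa$. For large $k$, the set $U_{2t_k}$ is bounded. On its boundary, $\|\Phi\|=2t_k$, while~\eqref{eq-pert} gives
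\[
\|H-\Phi\|\le c'+\kappa D(2t_k)/5<2t_k.
\]
Lemma~\ref{lem-zero} and~\eqref{eq-gamma} now yield $|U_{2t_k}|\le\gamma\,\omega_mD(2t_k)^m$.

The connected set $U_{t_k}$ contains a point of norm $2jt_k$ for each integer $j\ge0$ with $2jt_k<D(t_k)$. There are at least $D(t_k)/(2t_k)$ such integers. The open balls of radius $t_k$ around the chosen points are disjoint, and they lie in $U_{2t_k}$ because $\Phi$ is $1$-Lipschitz. Therefore,
\[
\tfrac12\,t_k^{m-1}D(t_k)\le\gamma D(2t_k)^m.
\]
Dividing by $t_k^m$ and taking lower limits, we get $\Lambda\le2^{m+1}\gamma\Lambda^m$. It follows that
\[
1\le4\gamma(2\Lambda)^{m-1}\le4\gamma(8/\kappa)^{m-1}<1,
\]
which proves the claim.

Thus $D(\kappa\rho/4)>\rho$ for all large $\rho$. The connected set $U_{\kappa\rho/4}$ then meets the sphere of radius $\rho$, which completes Step~1.

\emph{Step 2: the contradiction.}
Let $\eta(x)=\frac\kappa2\max\{1,\|x\|\}$ and $T=\{x\in\R^m\mid\|\Phi(x)\|<\eta(x)\}$. For the balls $B_R$ with $R>1$, the bound in Lemma~\ref{lem-weight}(a) does not depend on $R$. Hence
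\begin{equation}\label{eq-bounded}
\sup_{R>1}\ \int_{T\cap(B_R\setminus B_1)}\frac{1-2e(x)}{\|x\|^m}\,dx<\infty.
\end{equation}
By Step~1, for large $\rho$ the set $T$ contains the spherical cap $\{x\mid\|x\|=\rho,\ \|x-x_\rho\|<\kappa\rho/4\}$. The orthogonal projection of this cap along $x_\rho$ is an $(m-1)$-dimensional ball of radius
\[
\frac{\kappa\rho}4\sqrt{1-\frac{\kappa^2}{64}}\ge\frac{2\kappa\rho}9.
\]
So the cap has area at least $\omega_{m-1}(2\kappa\rho/9)^{m-1}$. (For $m=1$, the cap is one point and area means counting measure.) In polar coordinates,
\[
\int_{T\cap(B_R\setminus B_1)}\frac{dx}{\|x\|^m}\ge\omega_{m-1}\Big(\frac{2\kappa}9\Big)^{m-1}\log R-O(1).
\]
With $h(r)=\int_{B_r}e$, integration by parts and~\eqref{eq-gamma} give
\[
\int_{B_R\setminus B_1}\frac{e(x)}{\|x\|^m}\,dx=\frac{h(R)}{R^m}-h(1)+m\int_1^R\frac{h(r)}{r^{m+1}}\,dr\le m\gamma\,\omega_m\log R+O(1).
\]
Comparing these estimates with~\eqref{eq-bounded}, we find that $\omega_{m-1}(2\kappa/9)^{m-1}\le2m\gamma\,\omega_m$. Since $m\le2^{m-1}$ and $\omega_m\le2\omega_{m-1}$, this implies $\gamma\ge\frac14(\kappa/9)^{m-1}$, a contradiction. Hence $H$ has a zero, and $\SOL(K,F+G)\ne\emptyset$ by~\eqref{eq-sol}.

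\medskip\noindent
(c) Normalize, and then replace $\Phi(x)$ by $\Phi(z+rx)/r$, so that $z=0$ and $r=1$. By~\eqref{eq-sol} and the nonexpansiveness of $\Pi_K$, it suffices to find a zero of $\Phi$ in $\overline{B_1}$. Suppose that there is none.

Let $U$ be the component of $\{\|\Phi\|<2a\}$ that contains the origin. Since $\|\Phi(0)\|\le a$, it contains $B_a$. If $U\subseteq B_{1/2}$, then~\eqref{eq-vol} gives $\omega_ma^m\le\int_{B_1}e<\omega_ma^m$, which is impossible. So $U$ contains points of norms $0,2a,\ldots,2(n-1)a$, where $n=\lfloor1/(4a)\rfloor$. The $n$ open balls of radius $a$ around these points are disjoint, lie in $B_{1/2}$, and satisfy $\|\Phi\|<3a$.

Apply Lemma~\ref{lem-weight}(a) on $B_1$ with $\eta(x)=3a+\frac\kappa2\max\{0,\|x\|-\frac12\}$, for which $\eta_0\ge\kappa/4$. We have $\int_T\eta^{-m}\ge n\,\omega_m3^{-m}$ and $\int_Te\,\eta^{-m}\le\omega_m3^{-m}$. The lemma gives
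\[
n-2\le\tfrac12(12/\kappa)^m.
\]
However, $n>1/(4a)-1=\frac34(12/\kappa)^m-1$. Together, these inequalities imply $(12/\kappa)^m<12$, which contradicts $\kappa\le1$.
\end{proof}

Part~(b) has a simple form in terms of the size of the exceptional set.

\begin{corollary}\label{cor-density}
Let $(L,\delta)$ be admissible on $\R^m$. If $E_\delta$ has upper density at most $(\kappa/9)^m$, then the conclusions of Theorem~\ref{thm-main}(b) hold.
\end{corollary}
\begin{proof}
Since $|J_\Phi|\le L^m$, we have $e_\delta\le1+1/\kappa\le2/\kappa$ on $E_\delta$, and $e_\delta=0$ elsewhere. Thus $d_\delta^\infty\le\frac29(\kappa/9)^{m-1}$, and~\eqref{eq-main} holds.
\end{proof}

Theorem~\ref{thm-AN} is the case of part~(a) in which the lower limit is infinite and (i) holds wherever $\Phi(x)\ne0$. Alternative~(ii) is a localized form of the sign condition in \cite{NR}. When $|E_\delta|=0$, the solvability assertion of Corollary~\ref{cor-density} follows from \cite{MV}. The next example shows that alternative~(iii) allows local minimizers of $\|\Phi\|$ that are not zeros.

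\begin{example}
Let $K=\R^m$ and $F(x)=(\varphi(x_1),x_2,\ldots,x_m)$, where $0<\varepsilon<1/2$ and
\[
\varphi(t)=\begin{cases}t,&t\le1,\\2-t,&1\le t\le1+\varepsilon,\\t-2\varepsilon,&t\ge1+\varepsilon.\end{cases}
\]
Then $\Phi=F$ is $1$-Lipschitz and norm coercive. Away from the origin, condition~\eqref{eq-AN} fails exactly at $(1,0,\ldots,0)$ and $(1+\varepsilon,0,\ldots,0)$. The second point is a strict local minimizer of $\|\Phi\|$. At both points, take $r=1/2$ and $L=\delta=1$. The mean deficit is $O(\varepsilon)$, so (iii) holds for small $\varepsilon$. Hence Theorem~\ref{thm-main}(a) applies, while Theorem~\ref{thm-AN} does not.
\end{example}

\subsection{Norm Coercivity as a Conclusion}\label{ssec-coer}

Here we show that one more power of $\kappa$ in~\eqref{eq-main}, with a smaller constant, gives norm coercivity. The proof raises the level $\eta$ only near those dyadic shells on which $\|\Phi\|$ becomes small.

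\begin{theorem}\label{thm-coer}
Let $(L,\delta)$ be admissible on $\R^m$, and assume that
\[
d_\delta^\infty<\frac16\Big(\frac\kappa{112}\Big)^m.
\]
Then $\|\Phi(x)\|\ge\kappa L\|x\|/6$ whenever $\|x\|$ is large enough, and $\SOL(K,F)$ is nonempty and compact.
\end{theorem}
\begin{proof}
Normalize, put $\alpha=\kappa/6$, and choose $\gamma<\frac16(\kappa/112)^m$ for which~\eqref{eq-gamma} holds. For $j\ge0$, let $A_j=\{x\mid2^j\le\|x\|<2^{j+1}\}$. Let $S$ be the set of indices $j$ for which $A_j$ contains a point $z_j$ with $\|\Phi(z_j)\|<\alpha\|z_j\|$. Suppose that $S$ is infinite.

Define a radial function $\eta$ as follows. At radius $2^j$, it equals $2\alpha2^j$ if $j\in S$ or $j-1\in S$, and $\alpha2^j$ otherwise. It is affine in $\|x\|$ between consecutive radii and constant on $\overline{B_1}$. Its radial slopes lie in $[0,3\alpha]$, so $\eta$ is $(\kappa/2)$-Lipschitz. Also, $\alpha\|x\|\le\eta(x)\le2\alpha\|x\|$ for $\|x\|\ge1$. Let $T=\{\|\Phi\|<\eta\}$.

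If none of $j-1,j,j+1$ belongs to $S$, then $\eta(x)=\alpha\|x\|$ on $A_j$, and $T\cap A_j=\emptyset$. If $j\in S$, then $\eta(x)=2\alpha\|x\|$ on $A_j$. In the latter case, every $x\in A_j$ with $\|x-z_j\|<\kappa2^j/7$ belongs to $T$, because
\[
\|\Phi(x)\|<\alpha\|x\|+(1+\alpha)\|x-z_j\|\le\alpha\|x\|+\alpha2^j\le2\alpha\|x\|.
\]
The set of these points contains a ball of radius $\kappa2^j/14$, whose center is obtained by moving $z_j$ radially by that distance toward the middle of the shell. Since $\eta\le\alpha2^{j+2}$ on $A_j$, we obtain
\[
\int_{T\cap A_j}\eta^{-m}\ge\omega_m\Big(\frac2\alpha\Big)^m\Big(\frac\kappa{112}\Big)^m\qquad\text{for }j\in S.
\]
On the other hand, \eqref{eq-gamma} and the bound $\eta\ge\alpha2^j$ on $A_j$ give
\[
\int_{A_j}e\,\eta^{-m}\le\gamma\,\omega_m\Big(\frac2\alpha\Big)^m\qquad\text{for all large }j.
\]

Let $n_k$ be the number of elements of $S$ below $k$. At most $3n_k+1$ of the shells $A_0,\ldots,A_{k-1}$ meet $T$. Therefore,
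\[
\int_{T\cap B_{2^k}}(1-2e)\,\eta^{-m}\ge n_k\,\omega_m\Big(\frac2\alpha\Big)^m\Big[\Big(\frac\kappa{112}\Big)^m-6\gamma\Big]-O(1)\longrightarrow\infty.
\]
By Lemma~\ref{lem-weight}(a), the same integral is at most $2\omega_m\kappa^{-1}\alpha^{1-m}$. This contradiction shows that $S$ is finite, which is the asserted growth bound.

The zero set of $\Phi$ is thus compact. The last assertion follows from~\eqref{eq-sol} and Theorem~\ref{thm-main}(b).
\end{proof}

\subsection{Optimality of the Exponents}\label{ssec-sharp}

We now construct mappings at which the preceding conclusions fail. It is enough to consider $K=\R^m$, where $\Phi=F$.

\begin{theorem}\label{thm-sharp}
Let $m\ge2$, $K=\R^m$, $L=2$ and $0<\delta\le1/8$, so that $\delta=2^m\kappa$.
\begin{itemize}
\item[(a)] There is an $L$-Lipschitz mapping $F$ such that $d_\delta^\infty\le\delta^{m-1}$, the set $E_\delta$ has upper density at most $\delta^m$, and $\SOL(K,F)=\emptyset$.
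\item[(b)] There is an $L$-Lipschitz mapping $F$ such that $d_\delta^\infty\le2(3\delta)^m$ and $\SOL(K,F)$ is unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $x=(x_1,x')$ with $x'\in\R^{m-1}$. Let $\psi$ have period $1+\delta$, with $\psi(t)=\delta t$ on $[0,1]$ and $\psi(t)=1+\delta-t$ on $[1,1+\delta]$. Thus $0\le\psi\le\delta$. Define
\[
F(x)=\big(\min\{\delta x_1,\ \|x'\|+\psi(x_1)\}-1,\ x'\big).
\]
This mapping is $\sqrt3$-Lipschitz. It has no zero, because its first component is at most $\delta-1$ when $x'=0$.

Almost everywhere, $J_F=\partial F_1/\partial x_1\in\{\delta,-1\}$. The value $-1$ requires both $\|x'\|\le\delta x_1$ and $\psi'(x_1)=-1$, and the latter holds on a fraction $\delta/(1+\delta)$ of each period. Hence
\[
|E_\delta\cap B_R|\le\int_{\{0<t<R,\ \psi'(t)=-1\}}\omega_{m-1}(\delta t)^{m-1}\,dt=(1+o(1))\,\frac{\delta^m}{1+\delta}\,\frac{\omega_{m-1}}m\,R^m.
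\]
Since $\omega_{m-1}/m\le\omega_m$, the upper density of $E_\delta$ is at most $\delta^m/(1+\delta)$. On this set, $e_\delta=(1+\delta)/\delta$ a.e., so $d_\delta^\infty\le\delta^{m-1}$.

(b) Let $A=\operatorname{diag}(\delta,1,\ldots,1)$, $z_k=(2^k,0,\ldots,0)$ and $\rho_k=\delta2^k=\|Az_k\|$ for $k\ge0$. The balls $B_{2\rho_k}(z_k)$ have disjoint closures. Put $F(x)=Ax$ outside them. For $\|u\|=1$, put
\[
F(z_k+tu)=\begin{cases}(t/\rho_k)\,Az_k,&0\le t\le\rho_k,\\A\big(z_k+2(t-\rho_k)u\big),&\rho_k\le t\le2\rho_k.\end{cases}
\]
The formulas agree on the common boundaries, and $\|\nabla F\|\le2$ on each piece, so $F$ is $2$-Lipschitz. Every $z_k$ is a zero of $F$.

On the inner balls, $\nabla F$ has rank one, so $J_F=0$. On the annuli, $J_F=2\delta\,(2(t-\rho_k)/t)^{m-1}\ge0$. Thus $e_\delta\le1$ on the balls $B_{2\rho_k}(z_k)$ and $e_\delta=0$ a.e. elsewhere. The $k$th ball meets $B_R$ only if $2^k<4R/3$. Summing the volumes of these balls gives $d_\delta(0,R)\le2(8\delta/3)^m\le2(3\delta)^m$.
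\end{proof}

Letting $\delta\to0$ shows that the thresholds in Theorem~\ref{thm-main}(b), Corollary~\ref{cor-density} and Theorem~\ref{thm-coer} are optimal up to factors depending only on $m$. For small $\delta$, the mapping in Theorem~\ref{thm-sharp}(b) satisfies~\eqref{eq-main}. So condition~\eqref{eq-main} does not imply norm coercivity, or even boundedness of the solution set.

Two other features of Theorem~\ref{thm-main}(b) cannot be dropped. The mapping $(x_1,x_2)\mapsto(\exp(x_1),\,x_2\exp(-x_1))$ has determinant $1$ and no zero, so local Lipschitz continuity is not enough. The mapping $(x_1,x_2)\mapsto(1+|x_1|,\,x_2)$ is Lipschitz and has no zero, so a lower bound on $|J_\Phi|$ a.e. is not enough either.

\section{Consequences for Games}\label{sec-games}

In this section, we apply Corollary~\ref{cor-density} to a game with $N$ players. Player $i$ chooses $x_i\in K_i=[0,\infty)^{n_i}$ to minimize a cost $f_i(x_i,x_{-i})$ that is differentiable in $x_i$. Let $m=\sum_in_i$, $K=[0,\infty)^m$ and $F=(\nabla_{x_1}f_1,\ldots,\nabla_{x_N}f_N)$. The solutions of VI$(K,F)$ are called quasi-Nash equilibria \cite{AN,PS}. They are Nash equilibria when each $f_i$ is convex in $x_i$ \cite[Proposition 1.4.2]{FP}.

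For a nonempty set $S\subseteq\{1,\ldots,m\}$ with $s$ elements, let $F^S:(0,\infty)^s\to\R^s$ be obtained from $F$ by setting the variables outside $S$ to zero and keeping the components in $S$. Write $J_S=\det\nabla F^S$. For differentiable $F$, this is the principal minor of $\nabla F$ indexed by $S$, evaluated on the corresponding face of $K$. For $\delta>0$, define
\[
\varepsilon_S(\delta)=\limsup_{R\to\infty}R^{-s}\,\big|\{u\in(0,R)^s\mid J_S(u)<\delta\}\big|.
\]

\begin{theorem}\label{thm-game}
Let $F$ be $\ell$-Lipschitz on $K$, let $0<\delta\le1$, and put $\kappa=\delta(1+\ell^2)^{-m/2}$. If
\[
\sum_{S\ne\emptyset}\varepsilon_S(\delta)\le\omega_m\Big(\frac\kappa9\Big)^m,
\]
then the game has a quasi-Nash equilibrium. If, in addition, each $f_i$ is convex in $x_i$, then the game has a Nash equilibrium.
\end{theorem}
\begin{proof}
The pair $(\sqrt{1+\ell^2},\delta)$ is admissible on $\R^m$. Let $O_S$ be the open orthant in which exactly the coordinates in $S$ are positive. On $O_S$, we have $\Phi(x)=F(x_S,0)+(0,x_{S^c})$. The Jacobian is block triangular, so $J_\Phi(x)=J_S(x_S)$ a.e. on $O_S$ for $S\ne\emptyset$, while $J_\Phi=1\ge\delta$ on $O_\emptyset$.

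Since $B_R\subseteq(-R,R)^m$, Fubini's theorem shows that the upper density of $E_\delta$ is at most $\omega_m^{-1}\sum_{S\ne\emptyset}\varepsilon_S(\delta)$. The result follows from Corollary~\ref{cor-density}.
\end{proof}

\begin{example}
Consider two players with actions in $[0,\infty)$ and costs
\[
f_1(x)=\tfrac12x_1^2+x_1g(x_2),\qquad f_2(x)=\tfrac12x_2^2-2x_1x_2.
\]
Here $g$ is any continuously differentiable Lipschitz function such that $g(1)=-3$, $g'(1)=-1/2$, and $g'\ge0$ outside a possibly unbounded set of density zero in $[0,\infty)$. Then $F(x)=(x_1+g(x_2),\,x_2-2x_1)$ and
\[
J_{\{1\}}=J_{\{2\}}=1,\qquad J_{\{1,2\}}(x)=1+2g'(x_2).
\]
All the numbers $\varepsilon_S(1)$ vanish, so Theorem~\ref{thm-game} gives a Nash equilibrium.

Near $\bar x=(1,1)$, we have $\Phi=F$, and
\[
F(\bar x)=\begin{bmatrix}-2\\-1\end{bmatrix},\qquad\nabla F(\bar x)=\begin{bmatrix}1&-1/2\\-2&1\end{bmatrix},\qquad\nabla F(\bar x)^\top F(\bar x)=0.
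\]
Thus Theorem~\ref{thm-AN} does not apply. The uniform P-function and uniform P-matrix conditions also fail, since each of them makes the Jacobian non-singular \cite[Theorems 2 and 3]{AN}.
\end{example}

\section{Conclusions}\label{sec-concl}

We have extended the existence theorem of \cite{AN} by allowing an averaged condition on the Jacobian determinant in place of pointwise non-degeneracy. For a Lipschitz VI, such a condition at infinity is sufficient by itself. A mean deficit below a constant times $\kappa^{m-1}$ gives a solution, and one below a constant times $\kappa^m$ also gives norm coercivity and a compact solution set. Both exponents are optimal for $m\ge2$. We have not determined the best dimensional constants, and we do not claim that the thresholds in parts~(a) and~(c) of Theorem~\ref{thm-main} are optimal.

\end{document}
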